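# A short convergence proof for the gradient-dependent trust region algorithm, with a correction to its first order theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shahabuddin's gradient-dependent algorithm minimizes a partially separable function using one trust region radius for each element function. We derive its first order theory from one induction on one number, the ratio of a radius to the norm of the gradient. The objective is continuous and bounded below, with bounded elemental Hessians and coordinate range spaces, and the steps give sufficient decrease. We prove that the gradients tend to zero if the curvature bounds $\beta_k$ of the models stay bounded.

The original theorem asks only that $\sum 1/\beta_k$ diverge. In that form it is false: we give a run on a convex quadratic that converges to a noncritical point, and we show that no unbounded growth bound can replace boundedness. The original theorem on finitely many successful iterations is proved in full. So are the second order theorems, which assume exact Lipschitz Hessians and steps that exploit negative curvature.

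**Key words.** structured trust region, partial separability, global convergence, unbounded Hessian approximations, counterexample

## 1. Introduction.

A function on $\Re^n$ is **partially separable** if it is a sum

$$f(x)=\sum_{i=1}^p f_i(x)$$

of **element functions**, each of which varies only in a small subspace. Conn, Gould, Sartenaer and Toint [1] give each element its own trust region radius, so that a badly modeled element need not shorten the step in every variable. The resulting region may be thin in the direction of steepest descent. Shahabuddin [8] counters this by enlarging the radii after each successful step, in proportion to the corresponding pieces of the new gradient.

The only earlier analysis of this algorithm that we know is the one in [8]. It shows that certain small radii are not reduced, and then bounds all $n$ coordinate radii by an induction with several cases. A second radius bound handles runs with finitely many successes. These arguments are then adapted for the second order theory.

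Two observations shorten this. First, only one ratio $t_k$ of radius to gradient norm matters, and the gradient expansion prevents it from falling at a successful step. Second, a lower bound on $t_k$ gives a lower bound on the predicted decrease. This shows directly that *every* radius that gets reduced is large, whichever element it belongs to. That fact closes the induction and also settles the case of finitely many successes. The second order theory needs one more estimate of the same form.

One statement of [8] cannot be proved as printed. Its Theorem 3.4 claims that the gradients tend to zero whenever there are infinitely many successes and $\sum_k1/\beta_k=\infty$. The proof applies this divergence to a subsequence, along which the sum may be finite, and Example 3.3 refutes the statement itself. We prove the conclusion for bounded $\beta_k$, and Example 3.4 shows that no weaker growth bound suffices. Theorems 3.5, 4.5, 4.8 and 4.9 of [8] are obtained with no loss of strength.

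The idea of bounding radii below by a multiple of gradient over curvature is already in [8]. For a single radius, its ratio to the gradient norm is the basic variable in Fan and Yuan [3] and in the concise analysis of Curtis, Lubberts and Robinson [2], who also tie the radius to negative curvature. The single-radius analogue of our Theorem 3.2(a) appears in Rieussec and Bastin [7, Proposition 3.2]. The local argument in Theorem 4.5 is standard; see Moré [4]. What we add is the reduction of the structured algorithm to one scalar induction, and the two examples. No proof below relies on a cited result.

Section 2 states the algorithm. Sections 3 and 4 treat first and second order convergence. There, as in [8], Taylor's theorem is applied along trial steps. Section 5 justifies this when $f$ is smooth only near a level set.

## 2. The gradient-dependent algorithm.

We minimize $f:\Re^n\to\Re$ from a starting point $x_0$. Unmarked norms are Euclidean. The following three assumptions hold throughout.

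**Assumption 2.1.** *The function $f$ is continuous, and is bounded below on $\mathcal L:=\{x: f(x)\le f(x_0)\}$.*

**Assumption 2.2.** *On an open set $U\supset\mathcal L$, each $f_i$ is twice continuously differentiable, and $\|\nabla^2f\|\le\chi$ and $\|\nabla^2f_i\|\le\chi$ for a constant $\chi\ge1$.*

**Assumption 2.3.** *Each $f_i$ depends only on the coordinates in a set $q_i\subset\{1,\dots,n\}$.*

Continuity outside $U$ is left implicit in [8]. It cannot be omitted: take $x_0=1$, with $f(x)=x$ for $x>0$ and $f(x)=2$ otherwise.

Let $P_i$ be the projection onto the coordinates in $q_i$, and put $g_k:=\nabla f(x_k)$ and $G_k:=\|g_k\|_\infty$. The models are

$$m_{i,k}(s):=\nabla f_i(x_k)^Ts+\tfrac12s^TB_{i,k}s,\qquad m_k:=\sum_i m_{i,k},\qquad B_k:=\sum_iB_{i,k},$$

where $B_{i,k}=P_iB_{i,k}P_i$ is symmetric. For a step $s_k$ we write

$$\delta f_k:=f(x_k)-f(x_k+s_k),\qquad \delta m_k:=-m_k(s_k),$$

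$$e_{i,k}:=f_i(x_k+s_k)-f_i(x_k)-m_{i,k}(s_k).$$

Thus $\sum_ie_{i,k}=\delta m_k-\delta f_k$.

**The trust region structure.** Element $i$ has a radius $\Delta_{i,k}>0$, and the step must satisfy

$$\|P_is_k\|_\infty\le\Delta_{i,k},\qquad i=1,\dots,p. \tag{2.1}$$

Coordinate $j$ therefore has the radius $\Delta^j_k:=\min\{\Delta_{i,k}:j\in q_i\}$.

**Curvature of the models.**

DEFINITION 2.4. *A* **curvature bound** *is a nondecreasing sequence $\beta_k\ge1$ such that $|s_k^TB_{i,k}s_k|\le\beta_k\|P_is_k\|^2$ for all $i$ and $k$.*

The curvature bound used in [8] is, with $0/0:=0$,

$$\beta_k=1+\max_{0\le l\le k}\ \max\left(\frac{|s_l^TB_ls_l|}{\|s_l\|^2},\ \max_i\frac{|s_l^TB_{i,l}s_l|}{\|P_is_l\|^2}\right). \tag{2.2}$$

Definition 2.7 of [8] prints $\|s_l\|^2$ in the last denominator, but Lemma 3.1 there requires the projected step, so we use the latter. The choice does not affect Theorem 3.2(c), the examples, or Section 4. The growth condition assumed in [8], which is of the type introduced by Powell [5], is

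$$\sum_{k=0}^\infty 1/\beta_k=\infty. \tag{2.3}$$

We do not assume it.

**The separation criterion.** Fix $0<\mu_1\le\mu_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3\le\gamma_4$, and put $\theta:=(1-\mu_2)/p$. Define two scores:

- $\tau_k$ is $2$ if $\delta f_k\ge\mu_2\delta m_k$, is $0$ if $\delta f_k<\mu_1\delta m_k$, and is $1$ otherwise;
- $\tau^1_{i,k}$ is $2$ if $e_{i,k}\le\theta\,\delta m_k$, is $0$ if $e_{i,k}>(1-\mu_1)\delta m_k/p$, and is $1$ otherwise.

According as $\tau_k+\tau^1_{i,k}$ equals $0,1,2,3$ or $4$, the $i$th radius is multiplied by a factor in $[\gamma_1,\gamma_2]$, $[\gamma_2,1]$, $\{1\}$, $[1,\gamma_3]$ or $[1,\gamma_4]$. An iteration is *successful* if $\tau_k\ge1$. The set of successful iterations is $\mathcal S$.

**The gradient expansion.** Let

$$I_k:=\{i:\|P_ig_k\|_\infty=G_k\},\qquad t_k:=\min_{i\in I_k}\Delta_{i,k}/G_k. \tag{2.4}$$

After a successful iteration, every radius is reset by

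$$\Delta_{i,k+1}\leftarrow\max\big(\Delta_{i,k+1},\ t_k\|P_ig_{k+1}\|_\infty\big). \tag{2.5}$$

**Sufficient decrease condition.** For a fixed $0<\kappa<1$ we require

$$\delta m_k\ge\kappa\max_j\,|g^j_k|\min\big(|g^j_k|/\beta_k,\ \Delta^j_k\big). \tag{2.6}$$

Two degenerate cases are undefined in [8]. If $g_k=0$ we set $t_k:=1$. If moreover $\delta m_k=0$, we take $s_k=0$, so that $\tau_k=2$.

2.5. **The gradient-dependent algorithm.** *Start from $x_0$ and any positive radii. For $k=0,1,\dots$:*

1. *Choose $s_k$ satisfying (2.1) and (2.6).*
2. *Rescale the radii by the separation criterion.*
3. *If the iteration is unsuccessful, keep the point and the models. Otherwise set $x_{k+1}=x_k+s_k$, form new models, and apply (2.5).*

We say that radius $i$ is *cut* at iteration $k$ if $\Delta_{i,k+1}<\Delta_{i,k}$.

LEMMA 2.6. *(a) If radius $i$ is cut at iteration $k$, then $\tau_k\le1$, $e_{i,k}>\theta\,\delta m_k$ and $\Delta_{i,k+1}\ge\gamma_1\Delta_{i,k}$.*

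*(b) If $\mathcal S$ is finite, then some radius is cut infinitely often and tends to zero.*

*Proof.* A cut requires $\tau_k+\tau^1_{i,k}\le1$, which gives (a). At an unsuccessful iteration no radius grows, and $\sum_ie_{i,k}>(1-\mu_1)\delta m_k$. Hence some $\tau^1_{i,k}$ is $0$, and that radius is multiplied by at most $\gamma_2$. Since there are only $p$ radii, (b) follows. □

## 3. First order convergence.

Until Section 5 we write the proofs for $U=\Re^n$. Taylor's theorem along $P_is_k$ then gives

$$e_{i,k}\le\tfrac12(\chi+\beta_k)\|P_is_k\|^2\le n\chi\beta_k\Delta_{i,k}^2. \tag{3.1}$$

The following lemma contains the whole argument.

LEMMA 3.1. *Let (2.6) hold with a curvature bound $\beta_k$. There is a constant $c>0$ such that, for all $k$,*

$$\delta m_k\ge\kappa c\,G_k^2/\beta_k, \tag{3.2}$$

$$\gamma_1\Delta_{i,k}\ge c\,G_k/\beta_k\quad\text{whenever radius $i$ is cut at iteration $k$.} \tag{3.3}$$

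*Proof.* Take any positive $c\le\min\big(t_0,\ \gamma_1^2\theta\kappa/(n\chi)\big)$, so that $c<1$. We show by induction that $t_k\ge c/\beta_k$, and obtain (3.2) and (3.3) on the way. The claim holds for $k=0$. Assume it for $k$.

Choose $j$ with $|g_k^j|=G_k$. Every element containing $j$ lies in $I_k$, so $\Delta^j_k\ge t_kG_k\ge cG_k/\beta_k$. Now (2.6) gives (3.2). If radius $i$ is cut, then Lemma 2.6(a) and (3.1) give

$$n\chi\beta_k\Delta_{i,k}^2\ \ge\ e_{i,k}\ >\ \theta\,\delta m_k\ \ge\ \theta\kappa c\,G_k^2/\beta_k,$$

and (3.3) follows from the choice of $c$.

It remains to bound $t_{k+1}$. We may assume $g_{k+1}\ne0$, since otherwise $t_{k+1}=1$. Let $i\in I_{k+1}$. After a success, (2.5) gives $\Delta_{i,k+1}\ge t_kG_{k+1}$. After a failure the gradient is unchanged, so $i\in I_k$. Radius $i$ then either remains at least $t_kG_k$, or is cut and remains at least $cG_k/\beta_k$ by (3.3). In every case $\Delta_{i,k+1}\ge cG_{k+1}/\beta_k$, and so $t_{k+1}\ge c/\beta_{k+1}$. □

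THEOREM 3.2. *Let Assumptions 2.1–2.3 hold, and run Algorithm 2.5 with a curvature bound $\beta_k$.*

*(a) The sum $\sum_{k\in\mathcal S}\|g_k\|^2/\beta_k$ is finite. In particular, $\liminf\|g_k\|=0$ if $\sum_{k\in\mathcal S}1/\beta_k=\infty$.*

*(b) If $\beta_k$ is bounded, then $g_k\to0$.*

*(c) If $\beta_k$ is given by (2.2) and $\mathcal S$ is finite, then the final iterate is a critical point.*

*Proof.* (a) For $k\in\mathcal S$, (3.2) gives $f(x_k)-f(x_{k+1})\ge\mu_1\kappa cG_k^2/\beta_k$. Sum over $\mathcal S$ and use the lower bound on $f$.

(b) If $\mathcal S$ is infinite, then $g_k\to0$ along $\mathcal S$ by (a), and every $g_k$ equals the gradient at the first successful iteration $l\ge k$. If $\mathcal S$ is finite, then $G_k$ is eventually constant. By Lemma 2.6(b) and (3.3), that constant is zero.

(c) Only finitely many model matrices occur. Choose a constant that bounds their norms and all the $\beta_k$. This constant is a curvature bound for which (2.6) still holds, so (b) applies. □

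Part (c) is Theorem 3.5 of [8]. Parts (a) and (b) replace its Theorem 3.4.

**Why the growth condition must change.** Both examples below satisfy Assumptions 2.1–2.3, use (2.2), and have $\Delta_{i,0}\ge\|g_0\|$ as [8] requires. In both we take $\mu_1=\mu_2=\gamma_1=\gamma_2=\kappa=\frac12$, and choose the factor $1$ whenever the separation criterion allows it.

The first example refutes Theorem 3.4 of [8]. The gradient expansion repeatedly undoes a long series of cuts, so the sum (2.3) is carried by the failures. Rieussec and Bastin [6, Section 3.3] exhibit a similar effect of unbounded expansion for abstract sequences of radii.

EXAMPLE 3.3. *For $f(u,v)=\frac12u^2+\frac12v^2$, there is a run that satisfies (2.3), has infinitely many successful iterations, and converges to a noncritical point.*

*Proof.* Take $f_1=u^2/2$, $f_2=v^2/2$, $x_0=(2,1)$, and both radii equal to $3$. For $m\ge4$ put $h_m:=1/(m\log^2m)$, so that $\sum h_m\le1/\log3<1$.

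The run consists of stages $m=4,5,\dots$. Stage $m$ starts at a point $(u,1)$ with $1<u\le2$, with $\Delta_1=3$ and $\Delta_2\ge\frac32$. Write $h=h_m$. Model $f_1$ exactly, and give the model of $f_2$ the second derivative $-2/h$. All steps will be along the axes, and the first step of each stage is along the $v$-axis. Hence $\beta_k=1+2/h$ throughout the stage, and the right side of (2.6) is at most $u^2h/4\le h$.

While $\Delta_2\ge h$, try the step $(0,-h)$. It has $\delta m_k=2h$ and $\delta f_k=h-h^2/2$, so it satisfies (2.6) and fails. Since $e_{1,k}=0$, the first radius is unchanged and the second is halved. This happens at least $\log_2(1/h)\ge\log m$ times.

Then take the step $(-h,0)$. It has $\delta f_k=\delta m_k=uh-h^2/2\ge u^2h/4$, so it satisfies (2.6) and succeeds without a cut. Here $I_k=\{1\}$ and $t_k=3/u$. Thus (2.5) keeps $\Delta_1=3$ and restores $\Delta_2\ge\frac32$, and the next stage can begin.

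The iterates converge to $(2-\sum h_m,\,1)$, which is not critical. Yet

$$\sum_k\frac1{\beta_k}\ \ge\ \sum_{m\ge4}\frac{\log m}{1+2/h_m}\ \ge\ \sum_{m\ge4}\frac1{3m\log m}=\infty.\qquad\square$$

The second example shows that no growth bound can replace boundedness in Theorem 3.2(b), even if no iteration fails. It is in the spirit of Yuan's cycling example [9], which concerns a different acceptance rule.

EXAMPLE 3.4. *There are a function with $n=p=1$ and a constant $M$ with the following property. For every nondecreasing unbounded sequence $M_k\ge M$, some run has all iterations successful, $\beta_k\le M_k$ for all $k$, and $|g_k|=1$ infinitely often.*

*Proof.* For $m\ge1$ put $a_m:=4^{-m}$, and let

$$f(x)=\begin{cases}a_m+\frac12(x-4m)^2,&|x-4m|\le1,\\ x-4m-2,&|x-4m-2|\le\frac12.\end{cases}$$

Continue the first parabola to the left, and fill the gaps by quintic Hermite interpolation. The gaps have equal length and the interpolation data are bounded. So $f$ is $C^2$ and bounded below, with $|f''|\le\chi$ for some $\chi\ge2$. Put $M:=1+\chi$ and start with radius $3$.

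Stage $m$ starts at $4m+\sqrt{2a_m}$, where $f=2a_m$. On the parabola, a step $-g_k/B_k$ with $B_k\ge2$ stays to the right of $4m$ and has

$$\delta f_k\ge\delta m_k=g_k^2/(2B_k)\ge\kappa g_k^2/\beta_k.$$

Take such steps with $B_k=2$ until $M_k\ge1+4^{m+1}$, and then take one with $B_k=4^{m+1}$. The value of $f$ still exceeds $a_m$.

Next step to $4m+2+\frac34a_m$, where $f=\frac34a_m$ and $f'=1$. From there step to the start of stage $m+1$, where $f=\frac12a_m$. For these two steps choose $B_k$ so that the model is exact at the trial point. Then $|B_k|\le\chi$ by Taylor's theorem, and since $|g_k|\le1$,

$$\delta m_k=\delta f_k\ge4^{-m-1}\ge\kappa g_k^2/\beta_k.$$

Every step has $\tau_k=2$, so the radius is never cut. Every step is shorter than $3$ and satisfies (2.6). Finally, $\beta_k\le M_k$ by construction. □

## 4. Second order convergence.

Let $\lambda_k$ be the least eigenvalue of $\nabla^2f(x_k)$. Put $\sigma_k:=\max(0,-\lambda_k)$ and $\Delta_{\min,k}:=\min_i\Delta_{i,k}$. We adopt the second order hypotheses of [8], except for its lower bound on $\|s_k\|$, which we do not need.

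**Assumption 4.1.** *We have $B_{i,k}=\nabla^2f_i(x_k)$, and each $\nabla^2f_i$ is Lipschitz on $U$ with constant $L_c>0$. For a fixed $\kappa_1>0$, the steps satisfy, in place of (2.6),*

$$\delta m_k\ge\kappa\max_j|g_k^j|\min\big(|g^j_k|/|b^{jj}_k|,\ \Delta^j_k\big),\qquad \delta m_k\ge\kappa_1\sigma_k\Delta_{\min,k}^2, \tag{4.1}$$

*where $b_k^{jj}$ is the $j$th diagonal entry of $B_k$, and the quotient is $+\infty$ if $b_k^{jj}=0$.*

4.2. **The algorithm with a second order adjustment.** *Fix $\kappa_2>0$ and start with $\Delta_{\min,0}\ge\sigma_0$. Run Algorithm 2.5, and after each successful iteration also raise every radius to at least $\kappa_2\sigma_{k+1}$.*

Further enlargement after a success affects none of the proofs of Lemma 2.6, Lemma 3.1 and Theorem 3.2. Under Assumption 4.1, the constant $\beta_k=\chi$ is a curvature bound, and (4.1) implies (2.6) for it. So these results apply to both algorithms as they stand.

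LEMMA 4.3. *Under Assumption 4.1 there is a constant $c_2>0$ such that, for either algorithm and all $k$,*

$$\Delta_{\min,k+1}\ge\min(\Delta_{\min,k},\ c_2\sigma_k).$$

*Proof.* Take any positive $c_2\le\gamma_1^3\theta\kappa_1/(n^{3/2}L_c)$, and call the right side $d$. A radius that is not cut remains at least $d$. If radius $i$ is cut, then Taylor's theorem, Lemma 2.6(a) and (4.1) give

$$n^{3/2}L_c\Delta_{i,k}^3\ \ge\ e_{i,k}\ >\ \theta\,\delta m_k\ \ge\ \theta\kappa_1\sigma_kd^2.$$

Hence $(\gamma_1\Delta_{i,k})^3\ge c_2\sigma_kd^2\ge d^3$, and this radius also remains at least $d$. □

THEOREM 4.4. *Let Assumptions 2.1–2.3 and 4.1 hold.*

*(a) For either algorithm, $g_k\to0$ and $\liminf\sigma_k=0$. Thus, if $\{x_k\}$ is bounded, it has a limit point at which $\nabla^2f$ is positive semidefinite.*

*(b) For Algorithm 4.2, $\sigma_k\to0$. Thus $\nabla^2f$ is positive semidefinite at every limit point.*

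*Proof.* Limit points lie in the closed set $\mathcal L\subset U$, so the statements about them follow from the statements about $\sigma_k$.

(a) Theorem 3.2(b) gives $g_k\to0$. Suppose that $\sigma_k\ge\epsilon>0$ for all $k\ge K$. By Lemma 4.3, $\Delta_{\min,k}\ge d:=\min(\Delta_{\min,K},c_2\epsilon)$ for all $k\ge K$. So $\mathcal S$ is infinite, by Lemma 2.6(b). Each success after $K$ lowers $f$ by at least $\mu_1\kappa_1\epsilon d^2$, which is impossible.

(b) Put $c_3:=\min(1,\kappa_2,c_2)$. Then $\Delta_{\min,k}\ge c_3\sigma_k$ for all $k$. Indeed, this holds initially, the adjustment restores it after a success, and Lemma 4.3 preserves it after a failure. Each success therefore lowers $f$ by at least $\mu_1\kappa_1c_3^2\sigma_k^3$.

If $\mathcal S$ is infinite, it follows that $\sigma_k\to0$ along $\mathcal S$, and hence along all $k$. Otherwise $\sigma_k$ is eventually constant, and the constant is zero by (a). □

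THEOREM 4.5. *Let Assumptions 2.1–2.3 and 4.1 hold. Suppose that a run of either algorithm has a limit point $x_*$ with $\nabla^2f(x_*)$ positive definite. Then $x_k\to x_*$, all late iterations are successful, and $\Delta_{\min,k}$ is bounded away from zero.*

*Proof.* Since $g_k\to0$, the point $x_*$ is critical. Choose $\epsilon,h>0$ so that $\nabla^2f\succeq\epsilon I$ on the closed ball $V\subset U$ of radius $2h$ about $x_*$. For $x_k\in V$ we have

$$\|x_k-x_*\|\le\|g_k\|/\epsilon,\qquad\|s_k\|\le2\|g_k\|/\epsilon, \tag{4.2}$$

the first by strong convexity and the second because $\delta m_k\ge0$.

For large $k$ we have $\|g_k\|\le\epsilon h/2$. If $x_k$ is then within $h$ of $x_*$, the second inequality puts $x_{k+1}$ in $V$, and the first puts it within $h$ of $x_*$. So the iterates eventually stay in $V$, and (4.2) gives $x_k\to x_*$ and $s_k\to0$.

By (3.2), (4.2) and Taylor's theorem, for large $k$,

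$$\delta m_k\ge\frac{\kappa c\,\epsilon^2}{4n\chi}\|s_k\|^2,\qquad|\delta f_k-\delta m_k|\le pL_c\|s_k\|^3.$$

Hence $\tau_k=2$ eventually. From then on every iteration succeeds and no radius is cut. □

These two theorems contain Theorems 4.5, 4.8 and 4.9 of [8].

## 5. Smoothness only near the level set.

If $U\ne\Re^n$, a trial step may leave $U$. This point is not treated in [8]. It changes only the constants in our proofs.

LEMMA 5.1. *There are $\Gamma,\rho>0$ such that, for all $k$, $\|g_k\|\le\Gamma$ and the closed ball of radius $\sqrt n\,\rho$ about $x_k$ lies in $U$.*

*Proof.* Let $x\in\mathcal L$, and suppose that

$$Q(t):=f(x)+t\nabla f(x)^Tv+\tfrac12\chi t^2\|v\|^2<f(x_0)\qquad\text{for }0<t\le1.$$

We claim that the segment $[x,x+v]$ lies in $\mathcal L$. Since $\mathcal L$ is closed, there is a largest $T\le1$ with $[x,x+Tv]\subset\mathcal L$. Since $U$ is open, the Taylor bound $f(x+tv)\le Q(t)$ holds slightly beyond $T$. This forces $T=1$, and also gives $f(x+v)\le Q(1)$.

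If $g_k\neq0$, take $x=x_k$ and $v=-g_k/\chi$. We obtain $\|g_k\|^2\le2\chi(f(x_0)-\inf f)$, which provides $\Gamma$.

The first step that moves the iterate strictly lowers $f$. So there is $\eta>0$ with $f(x_k)\le f(x_0)-\eta$ whenever $x_k\ne x_0$. At all such iterates the claim applies to every $v$ with $\Gamma\|v\|+\frac12\chi\|v\|^2<\eta$. Finally, $x_0$ itself is an interior point of $U$. □

If $\Delta_{i,k}\le\rho$, the segment from $x_k$ to $x_k+P_is_k$ lies in $U$, so both Taylor estimates for $e_{i,k}$ are valid. They were used only to show that a cut radius satisfies $\gamma_1\Delta_{i,k}\ge cG_k/\beta_k$ in Lemma 3.1, and $\gamma_1\Delta_{i,k}\ge d$ in Lemma 4.3, where $d\le c_2\sigma_k\le c_2\chi$.

If $\Delta_{i,k}>\rho$, these two inequalities hold automatically once we also require $c\le\gamma_1\rho/\Gamma$ and $c_2\le\gamma_1\rho/\chi$. The proof of Theorem 4.5 already takes place inside $U$. Thus all the results hold under Assumption 2.2 as stated.
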